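\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{A Critical Temperature for Long-Horizon\\ Path Integral Control with Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random-sign perturbations make model predictive path integral (MPPI) control accessible to quantum algorithms, whose modeled advantage for a single input requires a long horizon. We ask whether the random-sign update has a limit as the horizon grows at a fixed time step. We study a scalar unstable linear plant with quadratic cost, for which the Gaussian update always converges. For almost every discrete-time pole in $(1,2)$ and almost every state that the signs can keep bounded, there is a sharp transition. Above a critical temperature, the update converges exponentially. Below it, every admissible finite sign sequence is the beginning of the optimal sequence at infinitely many horizons. Wherever both first signs are admissible, the update then swings between its two extreme values forever. The critical temperature is the one at which the entropy of an associated Ising chain equals the logarithm of the pole.
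\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odel} predictive path integral (MPPI) control weights each simulated trajectory by $e^{-S/\lambda}$, where $S$ is its cost and $\lambda$ is a temperature, and applies the weighted mean of the first input~\cite{williams18}. Das and Tanaka~\cite{das26} draw the input perturbations as random signs. For one input and horizon $N$, the update is then an average over $D=2^N$ sequences, which amplitude estimation computes with quadratically fewer queries than sampling. Their cost model favors a quantum computer only for large $D$. Their pendulum example reaches this regime by increasing $N$ at a fixed time step near an unstable equilibrium.

This raises a question about the quantity being computed: \emph{does the update settle as the horizon grows?} With Gaussian perturbations, a controllable linear plant, and a positive definite quadratic cost, the update is the first input of a linear-quadratic regulator, so it converges at every temperature. The weak Euler estimate that justifies random signs concerns a fixed time interval and does not transfer this property. We show that the property fails below a critical temperature, already for a scalar plant.

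Sign sequences that keep such a plant bounded are expansions of its state in a non-integer base, and their number is governed by Bernoulli convolutions~\cite{feng11,kempton13}. However, using this connection poses three difficulties. First, the weights couple all the signs. Second, all costs are determined by two real numbers, so different branches of the search tree are not independent. Third, the competition between branches is decided by factors polynomial in $N$. The dimension estimates of Shmerkin~\cite{shmerkin19} lose factors $e^{o(N)}$. The transversality method of Solomyak~\cite{solomyak95} loses only constants, but its hypothesis first fails at the pole $1.4959\ldots$ and fails at all poles below $\sqrt2$~\cite{ss06}.

The closest earlier results concern trees with independent costs. Derrida and Spohn~\cite{derrida88} identified their freezing transition. Hu and Shi~\cite{hushi09} showed that the centered minimum at depth $N$ is typically near $\frac32\log N$ but is infinitely often near $\frac12\log N$. We borrow this mechanism and establish a version of it without independence. On the high-temperature side, B\'ar\'any, Simon, Solomyak, and \'Spiewak~\cite{bsss22} proved, under transversality, that projected Gibbs measures are typically absolutely continuous above the same entropy threshold as ours. Our convergence proof adapts the digit-splitting argument of~\cite{shmerkin14}. To our knowledge, oscillation in the horizon has not been proved for MPPI or for finite-alphabet predictive control~\cite{quevedo04}.

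Our contributions are as follows. Each holds for the scalar linear-quadratic problem, almost every pole $\alpha\in(1,2)$, and almost every state that the signs can keep bounded.
\begin{itemize}
\item[\textbf{(C1)}] Below a critical temperature $\lambda_c$, each admissible prefix captures asymptotically all the weight, and all minimizers, along some sequence of horizons (Section~\ref{sec:osc}).
\item[\textbf{(C2)}] Above $\lambda_c$, the update converges exponentially, so the threshold is sharp (Section~\ref{sec:conv}).
\item[\textbf{(C3)}] At fixed accuracy and subexponential gate overhead, the modeled quantum gain of~\cite{das26} attains its largest rate $D^{1/2+o(1)}$ exactly when $\lambda\le\lambda_c$ (Section~\ref{sec:gain}).
\end{itemize}

\section{Random Signs and an Unstable Plant}

This section states the problem and defines $\lambda_c$. The letters $C,c$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $|\cdot|$ for the Lebesgue measure of a subset of $\mathbb R$ and for the length of a word.

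\subsection{The update}

In the model of~\cite{das26}, take $f(x)=\omega_0x$, $G=1$, running cost $c_qx^2$ with $c_q>0$, and a nonnegative quadratic terminal cost. Measure the state in units of $\sigma_s\sqrt{\Delta t}$, and the cost and temperature in units of $c_q\sigma_s^2\Delta t^2$, where $\sigma_s$ is the sampling scale. With $\alpha:=1+\omega_0\Delta t$ and a fixed $c_T\ge0$, a sequence $z\in\{\pm1\}^N$ gives
\begin{equation}
x_{k+1}=\alpha x_k+z_k,\quad x_0=x,\qquad S_N(x,z):=\sum_{k<N}x_k^2+c_Tx_N^2.
\end{equation}
With $\beta:=1/\lambda$, the weights and the normalized update are
\begin{equation}
Z_N(x):=\sum_ze^{-\beta S_N(x,z)},\qquad \omega_N(z):=\frac{e^{-\beta S_N(x,z)}}{Z_N(x)},\qquad u_N(x):=\sum_z\omega_N(z)z_0.
\end{equation}

\begin{assumption}
The pole satisfies $1<\alpha<2$.
\end{assumption}

For $\alpha>2$, only a null set of states can be kept bounded by signs. Let $R:=1/(\alpha-1)$ and $I:=[-R,R]$. A state outside $I$ diverges under every sign sequence. For a word $w$ of signs, define
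\begin{equation}
\Pi(w):=-\sum_k\alpha^{-k-1}w_k,\qquad I_w:=\Pi(w)+\alpha^{-|w|}I.
\end{equation}
The first formula also applies to infinite words. The word $w$ steers $x$ to $\alpha^{|w|}(x-\Pi(w))$, which lies in $I$ exactly when $x\in I_w$. We then call $w$ \emph{admissible} at $x$. We write $w|_k$ for the prefix of length $k$, and $[w]$ for the set of infinite words that begin with $w$.

\begin{remark}\label{rem:density}
Since $\alpha<2$, each $I_w$ is the union of the intervals of its two one-sign extensions. Suppose that a measurable set fills a fixed positive fraction of $I_w$ for all extensions $w$ of a word $p$ whose lengths are multiples of some $B$. By the Lebesgue density theorem, it contains almost all of $I_p$.
\end{remark}

\begin{problem}
For $x\in I$, determine the temperatures at which $u_N(x)$ converges as $N\to\infty$.
\end{problem}

\subsection{The critical temperature}

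The trajectory that follows $w$ and ends at the origin has the cost of an antiferromagnetic Ising chain,
\begin{equation}\label{eq:H}
H(w):=\sum_k\Pi(w_kw_{k+1}\cdots)^2=\frac1{\alpha^2-1}\Bigl(\sum_{i,j}\alpha^{-|i-j|}w_iw_j-\Pi(w)^2\Bigr).
\end{equation}
Up to bounded errors, $H$ is additive under concatenation and invariant under reversal. Ending at $x_N=y$ instead adds $\alpha^{k-N}y$ to $x_k$, so
\begin{equation}\label{eq:S}
S_N=H(z)+y\,\ell(z)+c_Ny^2,
\end{equation}
where $c_N\asymp1$ and $\ell$ is linear with coefficients of bounded total size.

We use the following standard facts about the H\"older potential $-\beta\Pi^2$ on the full shift~\cite{bowen75,pp90}. It has a unique equilibrium measure $\nu_\beta$ and a pressure $P(\beta)$, analytic in $(\alpha,\beta)$, with
\begin{equation}\label{eq:gibbs}
\nu_\beta[w]\asymp e^{-\beta H(w)-|w|P(\beta)}.
\end{equation}
In particular, $\nu_\beta[vw]\asymp\nu_\beta[v]\nu_\beta[w]$. Events separated by $k$ positions are independent up to a factor $1+O(e^{-ck})$. The constants are locally uniform in $(\alpha,\beta)$. The mean of $\Pi^2$ is $\cE(\beta):=-P'(\beta)$, and the entropy is $h(\beta):=P(\beta)+\beta\cE(\beta)$. Finally, $P''>0$, because constant and alternating words have different mean costs.

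\begin{lemma}
There is a unique $\beta_c>0$ with $h(\beta_c)=\log\alpha$, and it is analytic in $\alpha$.
\end{lemma}
\begin{proof}
We have $h(0)=\log2$ and $h'=-\beta P''<0$ for $\beta>0$. Let $y_k:=\Pi(z_kz_{k+1}\cdots)$. Squaring $z_0=y_1-\alpha y_0$ gives $(1+\alpha)^2\E y_0^2=1+\alpha\E(y_0+y_1)^2$ under any shift-invariant measure. The least mean cost, $(1+\alpha)^{-2}$, is thus attained only on the alternating words. Limits of $\nu_\beta$ as $\beta\to\infty$ minimize the mean cost, so upper semicontinuity of entropy gives $h(\beta)\to0$. Analyticity follows from the implicit function theorem.
\end{proof}

We define $\lambda_c:=1/\beta_c$ and $\cE_c:=\cE(\beta_c)<R^2$. At this temperature, the entropy of the signs equals the least data rate that can stabilize the plant~\cite{tatikonda04}.

\begin{remark}
Independent fair choices between the blocks $(+1,-1)$ and $(-1,+1)$ have entropy $\frac12\log2$ and mean cost $1/(\alpha(\alpha+1))$. The variational principle then gives $h(\beta)\ge\frac12\log2-\beta/4$, so $\lambda_c\le1/(4\log(\sqrt2/\alpha))$ for $\alpha<\sqrt2$. In our units, the matching condition of path integral control gives $\lambda\asymp\Delta t^{-2}$, which exceeds $\lambda_c$ for small time steps. The transition is met when $\lambda$ is lowered toward minimum-cost search.
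\end{remark}

\section{Estimates for Sign Sequences}

This section estimates the fluctuations of the cost at $\lambda_c$ and the overlap of the intervals $I_w$.

Let $\nu:=\nu_{\beta_c}$ and $V(w):=\beta_c(H(w)-\cE_c|w|)$. By~\eqref{eq:H} and~\eqref{eq:gibbs},
\begin{equation}\label{eq:V}
\nu[w]\asymp\alpha^{-|w|}e^{-V(w)},\qquad|\partial_\alpha V(w)|\le C|w|.
\end{equation}
We call $w$ \emph{$b$-bounded} if all its prefixes have $V\ge-b$.

\begin{lemma}\label{lem:walk}
The following hold for $b\ge1$, locally uniformly in $\alpha$.
\begin{itemize}
\item[(i)] For either sign, $\nu\{\pm V(z|_i)\ge-b\text{ for all }i\le k\}\le Cb/\sqrt k$. For the plus sign and some $b=b_0$, this probability is at least $c/\sqrt k$.
\item[(ii)] For $\eta\in(0,1)$, $\nu\{|V(z|_k)|>\eta k\}\le Ce^{-c\eta^2k}$.
\item[(iii)] For $\theta>1$, the sum of $e^{-\theta V(w)}|I_w|$ over $b$-bounded words of length $k$ is at most $C_{b,\theta}/k$.
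\item[(iv)] Outside a set of states of measure $Ce^{-b}$, every admissible word is $b$-bounded.
\end{itemize}
\end{lemma}
\begin{proof}
By exponential mixing, $X_k:=\beta_c\sum_{j\ge0}\E_\nu[y_j^2-\cE_c\mid z|_k]$ is a martingale with $X_0=0$, bounded increments, and $|X_k-V(z|_k)|\le C$. Azuma's inequality gives (ii).

A sufficiently long run of equal signs raises $X$ by at least one and has conditional probability at least $c$. The conditional variance of $X$ over a fixed number of steps is therefore at least $c$. By optional stopping, $\pm X$ leaves $(-b-C,\sqrt k)$ through the top with probability at most $Cb/\sqrt k$, and its mean exit time is at most $Cb\sqrt k$. Markov's inequality gives the upper bound in (i). Conversely, for a large constant $C_1$, $X$ reaches $C_1\sqrt k$ before $-1$ with probability at least $c/\sqrt k$. By Kolmogorov's inequality, it then stays positive for $k$ steps with probability at least $1/2$.

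For (iii), consider the $b$-bounded words with $V(w)+b\in[i,i+1)$. Their first halves are $b$-bounded, and all their suffixes have $V\le i+C$. Applying (i) to the first half and to the reversed second half bounds their $\nu$-measure by $Cb(i+1)/k$. Since $e^{-\theta V(w)}|I_w|\asymp e^{-(\theta-1)V(w)}\nu[w]$, summing over $i\ge0$ proves (iii).

For (iv), the words at which $V$ first falls below $-b$ have disjoint cylinders, and each satisfies $|I_w|\le Ce^{-b}\nu[w]$.
\end{proof}

Suppose that $v$ and $w$ first differ at position $k<l:=\min\{|v|,|w|\}$. Put $g_{v,w}(\alpha):=\frac12\sum_{k\le i<l}(v_i-w_i)\alpha^{k-i}$, and let $f_w:=\ind_{I_w}/|I_w|$. Since $\Pi(v|_l)-\Pi(w|_l)=-2\alpha^{-k-1}g_{v,w}$, the $L^2$ inner product satisfies
\begin{equation}\label{eq:pair}
\langle f_v,f_w\rangle\le C\alpha^l\,\ind\{|g_{v,w}(\alpha)|\le C\alpha^{k-l}\}.
\end{equation}
The next lemma replaces transversality. Its last part says that near-double zeros make up only a small fraction of the near-zeros. For an interval $J$, the notation $2J$ or $3J$ denotes the concentric dilation.

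\begin{lemma}\label{lem:sub}
Let $A^*\subset(1,2)$ be a compact interval. There are $d,C$ such that the following hold on $A^*$ for all small $r,s>0$ and all $g(\alpha)=\pm1+\sum_{i\ge1}a_i\alpha^{-i}$ with $a_i\in\{0,\pm1\}$.
\begin{itemize}
\item[(i)] The set $\{|g|\le r\}$ consists of at most $d+1$ intervals of length at most $Cr^{1/d}$.
\item[(ii)] The set $O:=\{|g|\le r,\ |g'|\ge s\}$ has measure at most $Cr/s$. If $r\le s^2$, $|J|\ge s$, and $3J\subset A^*$, then
\[
r^{-1}|J\cap O|\le Cs^{-2}\,|3J\cap\{|g|\le2s^2\}|.
\]
\item[(iii)] If $2A\subset A^*$ and $r$ is small in terms of $|A|$, then, with $\gamma:=1/d^2$,
\[
|A\cap\{|g|\le r,\ |g'|\le r\}|\le Cr^\gamma\,|2A\cap\{|g|\le2r\}|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\min_{A^*}|g|\le1/2$. These functions and their derivatives form a compact family of holomorphic functions on $|\alpha|>1$, none identically zero. Dividing out the zeros near $A^*$ and using Hurwitz's theorem, each is comparable in modulus on $A^*$ to a monic polynomial of degree at most $d$, uniformly over the family. The Remez inequality~\cite[Sec.~5.1]{borwein95} therefore gives, for $F\in\{g,g'\}$ and intervals $J\subset A^*$,
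\begin{equation}\label{eq:remez}
|J\cap\{|F|\le\eta\max\nolimits_J|F|\}|\le C\eta^{1/d}|J|.
\end{equation}
Moreover, $g$ has at most $d+1$ intervals of monotonicity. These facts give (i) and the first part of (ii).

Let $s_1\ge s$ be the least value of $|g'|$ on $J\cap O$, taking $J$ closed. Then $|J\cap O|\le Cr/s_1$. Since $|g''|\le C$, we have $|g|\le2s^2$ within distance $cs^2/s_1$ of the point where this value is attained. This proves the second part of (ii).

For (iii), let $J$ be a component of $\{|g|<2r\}$ that meets $A\cap\{|g|\le r\}$. By (i), $J\subset2A$ and $\max_J|g'|\ge r/|J|\ge cr^{1-1/d}$. Apply~\eqref{eq:remez} to $g'$ and sum over $J$.
\end{proof}

Call $\alpha$ \emph{separated} if, for some $c>0$, distinct words of any common length $k$ satisfy $|\Pi(v)-\Pi(w)|\ge c^k$. By Lemma~\ref{lem:sub}(i) and the Borel--Cantelli lemma, almost every $\alpha$ is separated. We also need two known results. The first is the large-$q$ consequence of Shmerkin's formula for $L^q$ dimensions~\cite{shmerkin19}, \cite[Thm.~3.1]{survey19}. The second is the conclusion of the Erd\H os--Kahane argument~\cite[Sec.~6]{pss00}.

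\begin{lemma}\label{lem:known}
(i) Let $\alpha$ be separated and $0<\kappa\le1$. Let $U$ be an infinite concatenation of independent, identically distributed words of length $B$, each value having probability at most $\alpha^{-\kappa B}$. A fixed set of positions in these words may hold zeros. Then, for every $\eta'>0$, there is $C$ with
\begin{equation}\label{eq:frost}
\PP\{|\Pi(U)-y|\le r\}\le Cr^{\kappa-\eta'}\qquad(y\in\mathbb R,\ 0<r\le1).
\end{equation}
(ii) For almost every $\alpha$, there is $c>0$ with $\sum_{k\ge1}\sin^2(\xi\alpha^{-k})\ge c\log|\xi|$ for all large $|\xi|$.
\end{lemma}

\begin{remark}\label{rem:open}
For a fixed law of $U$ and fixed $\eta'$, the bound~\eqref{eq:frost} holds uniformly on a neighborhood of the separated pole. Indeed, $Q_k(\alpha):=\sup_y\PP\{y\in I_{U|_k}\}$ is submultiplicative along multiples of $B$ and upper semicontinuous in $\alpha$. The inequality $Q_k<\alpha^{-(\kappa-\eta')k}$ holds for one large $k$, so it persists nearby and can be iterated. Finally, if $|\Pi(U)-y|\le R\alpha^{-k}$, then $I_{U|_k}$ contains one of the points $y\pm R\alpha^{-k}$.
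\end{remark}

\section{Main Results}

This section treats the two sides of the transition and then returns to the quantum cost model.

\subsection{Oscillation below the critical temperature}\label{sec:osc}

We first bound the weight of the sequences that avoid a given prefix. Write $w\not\succeq p$ if $w$ does not begin with $p$.

\begin{lemma}\label{lem:exit}
Let $\beta=\theta\beta_c$ with $\theta>1$ fixed, and let $x\in I$. Locally uniformly in $\alpha$,
\begin{equation}\label{eq:exit}
\sum_{z\not\succeq p}e^{-\beta(S_N(x,z)-\cE_cN)}\le C\sum_{w\not\succeq p,\ |w|\le N}e^{-c(N-|w|)-\theta V(w)}\ind_{I_w}(x).
\end{equation}
\end{lemma}
\begin{proof}
Group the sequences by their longest admissible prefix $w$. The first $|w|$ steps cost at least $H(w)-C$. If $|w|<N$, the last $j:=N-|w|-1$ signs act on a state outside $I$, say above $R$, and all later states exceed $R$. If the first $+1$ among these signs is followed by $i\ge1$ further signs, then $x_{N-1}\ge R+2\alpha^{i-1}$. Their total weight is thus at most $e^{-\beta R^2j}(2+\sum_{i\ge1}2^ie^{-4\beta\alpha^{2i-2}})$. The claim follows from $R^2>\cE_c$.
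\end{proof}

\begin{theorem}[Oscillation in the horizon]\label{thm:osc}
For almost every $\alpha\in(1,2)$ and almost every $x\in I$, the following holds for every $\lambda\in(0,\lambda_c)$ and every word $p$ admissible at $x$. There is a sequence of horizons $N\to\infty$ along which all minimizers of $S_N(x,\cdot)$ begin with $p$ and $\sum_{z\not\succeq p}\omega_N(z)\to0$. In particular, if also $|x|\le(R-1)/\alpha$, then
\[
\liminf_{N\to\infty}u_N(x)=-1,\qquad\limsup_{N\to\infty}u_N(x)=1.
\]
\end{theorem}

The proof constructs a random word $W$ of length at least $n$ with $V(W)\le0.6\log n+C$. A second moment shows that the words $pW$ are admissible on a fixed fraction of $I_p$. A first moment shows that, at horizon $|pW|$, their competitors usually have much less weight.

\begin{proof}
It suffices to treat almost every pole in some interval $A$ around each separated pole $\alpha_0$. Fix $A^*$ around $\alpha_0$, and hence $d$ and $\gamma$. We then choose, in this order, a small $\eta$, a large $\Lambda$, a small $t$, a large integer $B$, a small $\eta'$, and a short closed interval $A$ centered at $\alpha_0$. Below, $C_0$ depends only on $A^*$, and $c_0$ only on $A^*$ and $\eta$. Other constants may depend on all these choices but not on $n$. Words are cut into blocks of length $B$, and positions and window lengths are multiples of $B$.

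\emph{Step 1: Three sets of blocks.} Let $\cC$ be the set of blocks with $|V|\le\eta B$ at the pole $\alpha_0$. By~\eqref{eq:V}, $\#\cC\le C_0\alpha_0^Be^{\eta B}$. Since $h'=\beta\cE'\ne0$, the measure $\nu_\beta$ of entropy $\log\alpha_0+s$ gives $V$ the mean slope $s+O(s^2)$. Apply the Shannon--McMillan--Breiman and ergodic theorems with $s$ slightly above $t$ and slightly above $-t$. For large $B$, this yields sets $\cC_\pm\subset\cC$ with
\begin{equation}\label{eq:codes}
\#\cC_\pm\ge(\alpha e^{\pm t})^B,\qquad V(w)\le\Bigl(\pm1+\frac1{40\Lambda}\Bigr)t|w|
\end{equation}
for all concatenations $w$ of their blocks. We obtain these bounds with room to spare at $\alpha_0$, so they hold on $2A$.

\emph{Step 2: Removing near-double zeros.} Call a word of length $j$ \emph{regular} if at most a fraction $\eta$ of its blocks lie outside $\cC$. Lemma~\ref{lem:walk}(ii), \eqref{eq:gibbs}, and a union bound over the offending blocks give, on $A$,
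\begin{equation}\label{eq:irr}
\nu\{z|_j\text{ is not regular}\}\le C_0^{j/B}e^{-2c_0j}\le e^{-c_0j}.
\end{equation}
Let $r_j:=\alpha_0^{-j}e^{\eta j}$. Let $\cD_j(\alpha)$ be the set of regular words $v$ of length $j$ for which some regular word $w$ of length $j$, with a different first block, satisfies $|g_{v,w}(\alpha)|,|g'_{v,w}(\alpha)|\le r_j$.

To count these words, draw independent blocks from the equal mixture of the uniform laws on $\cC$ and on all blocks. Each block has probability at most $\alpha_0^{-B}$, and each regular word has probability at least $\alpha_0^{-j}e^{-3\eta j}$. There are thus at most $\alpha_0^je^{3\eta j}$ regular words. By~\eqref{eq:frost} and Remark~\ref{rem:open}, at most $Ce^{5\eta j}$ of them have $\Pi(w)$ within $4r_j$ of a given point, uniformly on $2A$. Summing Lemma~\ref{lem:sub}(iii) over pairs gives $\int_A\#\cD_j\,d\alpha\le Cr_j^\gamma\alpha_0^je^{8\eta j}$. Hence, for almost every $\alpha\in A$ and all large $j$,
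\begin{equation}\label{eq:D}
\#\cD_j(\alpha)\le\alpha_0^{(1-\gamma)j}e^{10\eta j}.
\end{equation}

The \emph{$(k,j)$-window} of a word consists of its $j$ signs starting at position $k$. Call it \emph{good} if it is regular and not in $\cD_j(\alpha)$. Suppose that $v,w$ first differ in the block at $k$, the $(k,j)$-window of $v$ is good, and that of $w$ is regular. For large $j$,
\begin{equation}\label{eq:der}
I_v\cap I_w\ne\emptyset\quad\Longrightarrow\quad|g'_{v,w}(\alpha)|\ge r_j/2\ge2^{-j}.
\end{equation}
Indeed, the intersection forces $g_{v,w}=O(\alpha^{-j})$, and truncation to the windows changes $g_{v,w}$ and its derivative by $O(j\alpha^{-j})=o(r_j)$.

\emph{Step 3: A random word of low cost.} Let $n$ be a large power of two. Divide $A$ into cells $J$ of length comparable to $n^{-2}$, and choose $\alpha_J\in J$. For words of length at most $2n^2$, both $V(w)$ and $|w|\log\alpha$ vary by $O(1)$ on a cell. Choose multiples $L,L'$ of $B$ with
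\[
tL=\Lambda\log n+O(1),\qquad tL'=(\Lambda-0.55)\log n+O(1).
\]
For $\alpha\in J$, let $W:=UMT$ consist of three independent parts.
\begin{itemize}
\item $U$ has length $L$ and independent uniform blocks from $\cC_+$.
\item $M$ is drawn from $\nu$ at the pole $\alpha_J$, stopped at the first block end with $V<-b_0$, and conditioned on $n\le|M|\le n^2$.
\item $T$ has length $L'$ and independent uniform blocks from $\cC_-$.
\end{itemize}
Only the law of $M$ depends on the cell. By Lemma~\ref{lem:walk}(i), the conditioning event has probability at least $cn^{-1/2}-Cn^{-1}$. All prefixes of $M$ have $V\ge-C$. Thus~\eqref{eq:V} and~\eqref{eq:codes} give
\begin{align}
V(W)&\le0.6\log n+C,\label{eq:low}\\
\PP\{UM\text{ begins with }w\}&\le Cn^{1/2}\alpha^{-|w|}e^{-t\min\{|w|,L\}}.\label{eq:prefix}
\end{align}

For a large integer $j_*$, let $j_k$ be the least multiple of $B$ above $j_*+t\min\{k,L\}/2$. Let $\cG$ be the event that the $(k,j_k)$-window of $W$ is good for every $k<|UM|$. Such a window equals a given regular word of length $j$ with probability at most $Cn^{1/2}\alpha_0^{-j}e^{C_0\eta j}$. To see this, sum over the at most $j$ ways in which the window can be split between $M$ and $T$. Then use~\eqref{eq:codes} for the parts in $U,T$, and stationarity and~\eqref{eq:V} for the part in $M$. Only blocks of $M$ can lie outside $\cC$, so the window is irregular with probability at most $Cn^{1/2}e^{-c_0j}$.

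For $k\le L/2$, the window lies in $U$, and the factor $n^{1/2}$ is absent. Since $\eta$ is small compared with $\gamma\log\alpha_0$, it follows from~\eqref{eq:D} that
\begin{equation}\label{eq:good}
\PP(\cG^c)\le C\sum_{k\le L/2}e^{-c_0j_k}+Cn^{5/2}e^{-c_0tL/4}\le\tfrac14
\end{equation}
for almost every $\alpha\in A$, a large $j_*=j_*(\alpha)$, and all large $n$. Here we take $\Lambda>\max\{20,10/c_0\}$.

\emph{Step 4: The second moment.} Let $F_n:=\E[f_W\ind_{\cG}]$. We claim that, for each large $j_*$,
\begin{equation}\label{eq:second}
\int_A\|F_n\|_2^2\,d\alpha\le C(j_*).
\end{equation}
Expand the square with an independent copy $\tilde W=\tilde U\tilde M\tilde T$. Since $M$ is defined by a stopping rule, either $UM=\tilde U\tilde M$ or these words first differ in a block at some position $k$. In the latter case, \eqref{eq:pair}, \eqref{eq:der}, and Lemma~\ref{lem:sub}(ii) bound the integral over one cell by $C\alpha_J^k2^{j_k}$.

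Suppose first that $k\le L/2$. Given $U,\tilde U$, an overlap requires $|g_{U,\tilde U}|\le C\alpha^{-L/2}$. As $t$ is small, Lemma~\ref{lem:sub}(i) confines $\alpha$ to a bounded number of cells. With $\bar\alpha:=\max A$, these pairs contribute at most
\[
C\sum_k(\bar\alpha e^t)^{-k}\bar\alpha^k2^{j_k}\le C(j_*).
\]
For $k>L/2$, apply~\eqref{eq:prefix} and sum over $O(n^2)$ cells and $O(n^2)$ positions. The contribution is at most $C(j_*)n^{9/2}e^{-tL/4}=o(1)$.

Finally, \eqref{eq:frost} for $\cC_-$, with $\kappa=1-t/\log\alpha_0$, gives $\|\E f_T\|_2^2\le\|\E f_T\|_\infty\le Cn^{0.05}e^{tL'}$ on $A$. By~\eqref{eq:prefix}, pairs with $UM=\tilde U\tilde M$ contribute at most
\[
\sum_v\PP\{UM=v\}^2\alpha^{|v|}\|\E f_T\|_2^2\le Cn^{0.55}e^{t(L'-L)}\le C.
\]
This proves~\eqref{eq:second}.

\emph{Step 5: The competitors.} Fix a word $p$ of length divisible by $B$, an integer $b\ge1$, and a rational $\theta\in(1,5/4]$. Constants in this step may depend on them and on $j_*$. For $n\le N\le2n^2$, restrict the sum on the right of~\eqref{eq:exit} to $b$-bounded words, and write it as $Y_N+Y_N'$. Here $Y_N$ contains the words of length at least $n/2$ whose $(k,j_L)$-windows are regular for all $k<|p|$. By~\eqref{eq:V} and~\eqref{eq:irr},
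\[
\int Y_N'\,dx\le C(e^{-c_0j_L}+e^{-cn})\le Cn^{-5}.
\]
Thus $Y_N'\le1/n$ for all these $N$, outside a set of states of measure $o(1)$.

Let $\cG_p$ be the event that the $(k,j_L)$-windows of $pW$ are good for all $k<|p|$. They lie in $pU$, so~\eqref{eq:D} gives $\PP(\cG_p)\to1$. Put $s:=2^{-j_L}$, so that $s\le|J|$ and $\alpha^{-L}\le s^2$. For a word $w$ counted in $Y_{|pW|}$, \eqref{eq:pair}, \eqref{eq:der}, and the second part of Lemma~\ref{lem:sub}(ii) give
\[
\int_J\langle f_{pW},f_w\rangle\ind_{\cG_p}\,d\alpha\le Cs^{-2}\bigl|\{\alpha\in3J:|\Pi(pU)-\Pi(w)|\le Cs^2\}\bigr|.
\]
Average over $U$, which is independent of $|pW|$. By~\eqref{eq:frost} for $\cC_+$, the right side becomes at most $Cs^{-2\eta'}|J|\le Cn^{0.1}|J|$. We sum over $w$ using Lemma~\ref{lem:walk}(iii) at $\alpha_J$, with $b+C$ in place of $b$, and then over the cells. The result is
\begin{equation}\label{eq:first}
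\int_A\E\bigl[\langle f_{pW},Y_{|pW|}\rangle\ind_{\cG_p}\bigr]\,d\alpha\le Cn^{-0.9}.
\end{equation}
Since $n$ runs over powers of two, the integrand is $o(n^{-0.8})$ for almost every $\alpha$.

\emph{Step 6: Almost every state.} Fix $\alpha$ outside the null sets for the countably many choices of $j_*,p,b,\theta$, and fix $j_*$ as in~\eqref{eq:good}. By Fatou's lemma and~\eqref{eq:second}, we may assume $\Gamma:=\liminf_n\|F_n\|_2^2<\infty$. This number does not depend on $p,b,\theta$.

Draw $W$, and then draw $x$ uniformly from $I_{pW}$. For large $n$, with probability at least $1/2$, both $\cG$ and $Y_{|pW|}(x)\le n^{-0.8}$ hold. Restricted to $\cG$, the law of $x$ has a density of squared $L^2$ norm $\alpha^{|p|}\|F_n\|_2^2$. By the Cauchy--Schwarz inequality, the states so obtained have measure at least $\alpha^{-|p|}/(4\|F_n\|_2^2)$.

Remove the exceptional states of Step~5 and Lemma~\ref{lem:walk}(iv). Each remaining state has a sequence $z^\circ=pW$, of length $N\ge n$, for which~\eqref{eq:S}, \eqref{eq:exit}, and~\eqref{eq:low} give
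\begin{equation}\label{eq:win}
\sum_{z\not\succeq p}e^{-\theta\beta_c(S_N(x,z)-S_N(x,z^\circ))}\le Cn^{0.6\theta-0.8}\le Cn^{-0.05}.
\end{equation}
Let $G_p\subset I_p$ be the set of states for which the left side tends to zero along some horizons $N\to\infty$ and some sequences $z^\circ$ beginning with $p$. Taking the upper limit of the above sets and then letting $b\to\infty$ gives $|G_p|\ge\alpha^{-|p|}/(4\Gamma)$. Since $G_{p'}\subset G_p$ whenever $p'$ extends $p$, Remark~\ref{rem:density} shows that $G_p$ has full measure in $I_p$ for every word $p$.

Once the sum in~\eqref{eq:win} is below one, every competitor costs more than $z^\circ$. The sum then decreases when $\theta\beta_c$ is replaced by any larger $\beta$. As $\theta$ can be arbitrarily close to one, this covers all $\lambda<\lambda_c$. The last claim follows because both one-sign words are admissible when $|x|\le(R-1)/\alpha$.
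\end{proof}

\subsection{Convergence above the critical temperature}\label{sec:conv}

Fix a separated $\alpha$ that satisfies Lemma~\ref{lem:known}(ii), and let $0<\beta<\beta_c$. Write $P=P(\beta)$ and $\psi_N:=\alpha^Ne^{-NP}Z_N$. With $m_y(z):=e^{-NP-\beta S_N}$ and $S_N$ given by~\eqref{eq:S}, a change of variables gives
\begin{equation}\label{eq:mix}
\int\varphi\psi_N\,dx=\int\sum_zm_y(z)\,\varphi(\Pi(z)+\alpha^{-N}y)\,dy.
\end{equation}
Together with~\eqref{eq:gibbs}, this yields
\begin{equation}\label{eq:basic}
\int\psi_N\asymp1,\qquad\int\operatorname{dist}(x,I)\psi_N\,dx\le C\alpha^{-N},\qquad\|\psi_N'\|_1\le C\alpha^N.
\end{equation}
Let $\Phi$ be a Schwartz function whose Fourier transform equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$, and let $\Phi_\rho(x):=\rho^{-1}\Phi(x/\rho)$. The next lemma shows that $\psi_N$ has little structure at fine scales.

\begin{lemma}\label{lem:smooth}
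For each $\delta>0$, there are $C,c>0$ such that $\|\psi_N-\psi_N*\Phi_\rho\|_1\le Ce^{-cN}$ whenever $\alpha^{-N}\le\rho\le e^{-\delta N}$.
\end{lemma}
\begin{proof}
We choose a large block length $B$ and take $N$ large in terms of $B$. The constants in this proof do not depend on $B$.

\emph{One block:} Let $\mu(w):=e^{-\beta H(w)-BP}$ on $\{\pm1\}^B$, which has total mass comparable to one. For real $\phi_k$, put $s_k:=\sin^2\phi_k$ and $\Sigma:=\sum_ks_k$. We claim that
\begin{equation}\label{eq:block}
\Bigl|\sum_w\mu(w)e^{i\sum_k\phi_kw_k}\Bigr|\le Ce^{-c\Sigma}.
\end{equation}
By~\eqref{eq:H}, after adding a multiple of the identity matrix, $\mu(w)$ is proportional to $e^{w^\top Qw/2}$ for some $Q\succeq0$ with bounded absolute row sums. As in the Hubbard--Stratonovich transformation, draw a Gaussian vector $\zeta$ with mean $Qw$ and covariance $Q$. Given $\zeta$, the signs are independent with means $\tanh\zeta_k$. Their conditional characteristic function has modulus $\prod_k(1-s_k/\cosh^2\zeta_k)^{1/2}$. The Gaussian moment formula gives $\E\exp(c\sum_ks_k\zeta_k^2)\le e^{C\Sigma}$. Outside an event of probability $e^{-\Sigma}$, we thus have $\sum_ks_k\zeta_k^2\le C\Sigma$, and hence $\sum_ks_k/\cosh^2\zeta_k\ge c\Sigma$. This proves~\eqref{eq:block}.

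Fix $h_1<h(\beta)$ and an integer $K$ with $(1-1/K)h_1>\log\alpha$. Split $\mu=\mu'+\mu''$, where $\mu'$ keeps the entries at most $e^{-h_1B}$. For $s>0$, the mass of $\mu''$ is at most $C\exp\{B(P((1+s)\beta)-(1+s)P+sh_1)\}$. For small $s$ this is at most $Ce^{-cB}$, because the exponent has derivative $B(h_1-h(\beta))$ at zero. Since $\Sigma\le B$, both $\mu'$ and $\mu''$ satisfy~\eqref{eq:block}. Let $\varrho$ be the probability vector proportional to $\mu'+2^{-B}$. Then
\begin{equation}\label{eq:dom}
\varrho\le2e^{-h_1B},\qquad\mu'\le C\varrho,\qquad\mu''\le C2^B\varrho.
\end{equation}

\emph{Separating the blocks:} Let $\rho_1:=\alpha^{-N}e^{-N/B}$ and $\Psi:=\Phi_{\rho_1}-\Phi_\rho$. By~\eqref{eq:basic}, $\|\psi_N-\psi_N*\Phi_{\rho_1}\|_1\le Ce^{-N/B}$, so it remains to bound $\psi_N*\Psi$. Put $q:=\lfloor N/B\rfloor$ and fix the last $N-qB$ signs. Then $m_y$ is $e^{-\beta c_Ny^2}\mu^{\otimes q}$ times the exponential of a polynomial of degree at most two in $z$. By~\eqref{eq:H}, its coefficients have total size at most $C(q+|y|)$.

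Expand this exponential as $\sum_\Omega c_\Omega z_\Omega$, where $z_\Omega:=\prod_{k\in\Omega}z_k$. The norm $\sum_\Omega|c_\Omega|e^{\#\Omega}$ is submultiplicative, so it is at most $e^{C(q+|y|)}$. Expand also $(\mu'+\mu'')^{\otimes q}$. Let $\sigma$ be the image under $\Pi$ of one resulting signed measure $z_\Omega\bigotimes_j\mu_j$. By~\eqref{eq:mix}, it suffices to prove
\begin{equation}\label{eq:term}
\|\sigma*\Psi\|_1\le e^{\#\Omega-cN/\sqrt B},
\end{equation}
since summing the terms and integrating over $y$ costs only $e^{CN/B}$. If more than $q/\sqrt B$ factors equal $\mu''$, the total variation of $\sigma$ is at most $C^qe^{-cq\sqrt B}$, which gives~\eqref{eq:term}.

\emph{The remaining terms:} The measure $\sigma$ is a convolution over blocks. Let $\sigma_i$ omit the blocks whose index is $i$ modulo $K$. The support of $\hat\Psi$ lies in $1/(2\rho)\le|\xi|\le1/\rho_1$. There, Lemma~\ref{lem:known}(ii) gives
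\[
\sum_{k<qB}\sin^2(\xi\alpha^{-k-1})\ge c\delta N-C(N/B+B)\ge cN.
\]
One residue class of blocks carries at least a fraction $1/K$ of this sum. Up to a unimodular factor, multiplying by $z_k$ only shifts the phase $\phi_k$, so it changes $\Sigma$ by at most one. Hence~\eqref{eq:block} gives $|\hat\sigma(\xi)|\le C^qe^{\#\Omega-cN}\max_i|\hat\sigma_i(\xi)|$ on this support.

By~\eqref{eq:dom}, $|\sigma_i|$ is at most $e^{CN/\sqrt B}$ times the corresponding image of independent $\varrho$-blocks. Lemma~\ref{lem:known}(i) applies to these with block length $KB$, $\kappa=1$, and $\eta'=1/B$. Plancherel's theorem with a box kernel gives
\[
\int_{|\xi|\le1/\rho_1}|\hat\sigma_i|^2\,d\xi\le C\rho_1^{-1}(|\sigma_i|\otimes|\sigma_i|)\{|x-x'|\le\rho_1\}\le e^{CN/\sqrt B}.
\]
Thus $\|\sigma*\Psi\|_2\le e^{\#\Omega+CN/\sqrt B-cN}$. Since $\sigma$ is supported in $I$, we have $\|\sigma*\Psi\|_1\le C\|\sigma*\Psi\|_2+C^q\rho$. This proves~\eqref{eq:term} for large $B$.
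\end{proof}

\begin{theorem}[Exponential convergence]\label{thm:conv}
For almost every $\alpha\in(1,2)$ and every $\lambda>\lambda_c$, there are $c>0$ and an integrable function $\psi$, positive almost everywhere on $I$ and zero outside $I$, such that $\psi_N(x)=\psi(x)+O_x(e^{-cN})$ for almost every $x$. For almost every $x\in I$,
\begin{equation}\label{eq:limit}
u_N(x)=\frac{\psi(\alpha x+1)-\psi(\alpha x-1)}{\psi(\alpha x+1)+\psi(\alpha x-1)}+O_x(e^{-cN}).
\end{equation}
\end{theorem}
\begin{proof}
Separating the first sign gives
\begin{equation}\label{eq:rec}
\psi_{N+1}(x)=\alpha e^{-P-\beta x^2}\bigl(\psi_N(\alpha x+1)+\psi_N(\alpha x-1)\bigr).
\end{equation}
The dual operator is $\cL\varphi(y):=\sum_{x:\,\alpha x\pm1=y}e^{-P-\beta x^2}\varphi(x)$. On $I$, it lifts through $\Pi$ to the transfer operator of $-\beta\Pi^2-P$. Let $\varphi$ be $1$-Lipschitz with $|\varphi|\le1$. The Ruelle--Perron--Frobenius theorem~\cite{pp90} gives $|\cL^{n+1}\varphi-\cL^n\varphi|\le Ce^{-cn}$ on $I$. By~\eqref{eq:S} with $c_T=0$ and~\eqref{eq:gibbs}, the functions $\cL^n\varphi$ are uniformly Lipschitz on $\mathbb R$. Taking $n=\lfloor N/2\rfloor$ and using~\eqref{eq:basic}, we obtain, for some small $\delta>0$,
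\[
\Bigl|\int\varphi\,(\psi_{N+1}-\psi_N)\Bigr|=\Bigl|\int(\cL^{n+1}\varphi-\cL^n\varphi)\,\psi_{N-n}\Bigr|\le Ce^{-3\delta N}.
\]
With $\rho=e^{-2\delta N}$, duality gives $\|(\psi_{N+1}-\psi_N)*\Phi_\rho\|_1\le Ce^{-\delta N}$. Lemma~\ref{lem:smooth} then yields $\|\psi_{N+1}-\psi_N\|_1\le Ce^{-cN}$. Hence $\psi_N$ converges exponentially in $L^1$ and, by the Borel--Cantelli lemma, almost everywhere.

By~\eqref{eq:basic}, the limit is nonzero and supported in $I$. It satisfies~\eqref{eq:rec}, so $\{\psi>0\}$ fills at least the same fraction of every $I_w$ as of $I$. Remark~\ref{rem:density} gives positivity. The denominator in~\eqref{eq:limit} is positive by~\eqref{eq:rec}, and $u_N$ is the same ratio formed with $\psi_{N-1}$.
\end{proof}

\subsection{Desirability and the crossover condition}\label{sec:gain}

Let $S_N^*:=\min_zS_N(x,z)$. The query bounds of~\cite{das26} depend on $a:=Z_N/D$ and on the normalized desirability $a':=ae^{\beta S_N^*}$. At accuracy $\varepsilon$, the modeled gain of that paper is
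\begin{equation}\label{eq:gain}
\mathsf G_N:=\frac{c_S}{C_S}\,\frac{\min\{D,\,1/(\varepsilon^2a')\}}{\min\{1/(\varepsilon\sqrt a),\,\sqrt D+1/(\varepsilon\sqrt{a'})\}},
\end{equation}
where $C_S/c_S$ is the cost of one quantum query relative to one classical simulation.

\begin{corollary}
For almost every $\alpha\in(1,2)$, almost every $x\in I$, and every $\lambda>0$, we have $S_N^*/N\to\cE_c$ and
\begin{equation}\label{eq:rate}
\lim_{N\to\infty}\frac{\log(Da')}N=\begin{cases}P(\beta)+\beta\cE_c-\log\alpha>0,&\lambda>\lambda_c,\\0,&\lambda\le\lambda_c.\end{cases}
\end{equation}
If $\varepsilon$ is fixed and $C_S/c_S=e^{o(N)}$, then $\mathsf G_N=D^{1/2+o(1)}$ if and only if $\lambda\le\lambda_c$.
\end{corollary}
\begin{proof}
Let $P_N(\beta):=N^{-1}\log Z_N(x)$. Theorem~\ref{thm:conv} at rational $\beta$ and monotonicity give $P_N\to P-\log\alpha$ on $(0,\beta_c)$. At $\beta_c$, this limit has value $-\beta_c\cE_c$ and slope $-\cE_c$. For $\beta\ge\beta_c$, convexity of $P_N$ gives $\liminf P_N(\beta)\ge-\beta\cE_c$. The reverse bound holds because $P_N(\beta)/\beta$ is nonincreasing. Letting $\beta\to\infty$ in $e^{-\beta S_N^*}\le Z_N\le2^Ne^{-\beta S_N^*}$ gives $S_N^*/N\to\cE_c$. Equation~\eqref{eq:rate} follows, with strict positivity from $P''>0$.

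Since $a\le a'$, the denominator in~\eqref{eq:gain} is at least $1/(\varepsilon\sqrt{a'})$, so $\mathsf G_N\le e^{o(N)}/\sqrt{a'}$. For $\lambda>\lambda_c$, this is eventually at most $D^{1/2-c}$. For $\lambda\le\lambda_c$, the numerator is $D^{1+o(1)}$ and the denominator is $D^{1/2+o(1)}$.
\end{proof}

\begin{remark}
Above $\lambda_c$, Theorem~\ref{thm:conv} shows that a horizon $O_x(\log(1/\varepsilon))$ approximates every longer one. Below $\lambda_c$, the modeled gain has its largest rate, but Theorem~\ref{thm:osc} shows that the update has no limit at almost every state with two admissible first signs. The gain~\eqref{eq:gain} compares black-box methods. It is not a lower bound for classical algorithms that use the linear structure.
\end{remark}

\section{Conclusion}

For a scalar linear-quadratic problem, we located the temperature at which the random-sign MPPI update stops converging in the horizon, for almost every pole in $(1,2)$ and almost every state with two admissible first signs. Below this temperature, and in minimum-cost search, every admissible prefix wins infinitely often. The results do not certify any particular pole or give explicit horizons for the reversals. Convergence at $\lambda=\lambda_c$ and the extension to nonlinear or higher-dimensional plants remain open.

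\end{document}
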